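# Belief Propagation and Loop Decay in Tensor Networks: A Short Proof by Cavity Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belief propagation (BP) contracts a tensor network as though it had no loops. Midha, Sommers, Tindall and Abanin studied PEPS whose loop and string excitations decay at a rate above a threshold of order $\log\Delta$, where $\Delta$ is the maximum degree. They showed that cluster corrections to local observables then converge exponentially, and that connected correlations decay exponentially. We derive both results from one induction on vertices, whose step uses only the binomial theorem and a geometric series. The proof needs no convergence theorem for cluster expansions and no count of connected subgraphs. For regions of bounded size, we obtain the additive error bound and the decay of correlations at the original explicit threshold $c_0=\log(2(\Delta-1))+1/2$. We obtain the relative error bound at $c_0$ for a single site, which may be a merged region, and at $\log(7\Delta)$ for product observables on several unmerged sites. A seven-site example shows that $c_0$ is insufficient in this last case.

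## I. Introduction

Projected entangled pair states (PEPS) describe many-body wavefunctions compactly, but evaluating an observable requires contracting a network with loops. Belief propagation (BP) approximates the contraction by putting a rank-one projector on every bond. The discarded terms form an exact loop series [1, 2], which Midha and Zhang [3] reorganized into a convergent cluster expansion.

Midha, Sommers, Tindall and Abanin [4] applied this expansion to quantum states. Their main results, Theorems III.1 and IV.1 of Ref. [4], say that sufficiently fast decay of loops and strings gives exponentially accurate estimates of local observables and a finite correlation length. The proofs rest on a tail bound for clusters from Ref. [3]. That bound comes from the Kotecký–Preiss theorem [5], whose hypothesis is checked by counting connected subgraphs. The later treatments known to us follow the same route [6, 7].

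There are short inductive substitutes for the Kotecký–Preiss theorem. They bound ratios of partition functions, following Gruber and Kunz [8] and Dobrushin [9]; see Refs. [10–12], and Ref. [13] for a related sum over even subgraphs. These arguments are the closest precedents for ours. Each of their steps removes a whole polymer or block, so applying them still requires a separate estimate of a sum over subgraphs.

Here we allow excitations to be unfinished, and extend them by one vertex at a time. The only sum in a step runs over subsets of the edges at that vertex. The resulting estimate (Lemma S2.1) replaces the convergence theorem, the subgraph count and the tail bound together. It shows that each expectation value is the value of a power series with exponentially small coefficients.

The remaining steps use known ideas. We read truncated cluster sums as Taylor polynomials, as in Barvinok's method [14, 15]. We deduce clustering from the vanishing of low-order coefficients [16, 17], which we check by a two-copy swap [18, 19].

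One explicit constant in Ref. [4] needs correcting. Its relative error bound fails at the threshold $c_0$ when the observable occupies several unmerged sites (Sec. S3.3). In that case we prove the bound at the threshold $\log(7\Delta)$, which has the form $O(\log\Delta)$ asserted in the main text of Ref. [4].

Section II sets up the expansions and introduces the recursion. Sections III and IV treat local observables and correlation functions, and Sec. V discusses what remains open. Formal statements and complete proofs are in the Supplementary Material.

## II. Tensor network expansions

### A. Setup and notation

Let $|\psi\rangle\neq0$ be a PEPS on a finite graph $G=(V,E)$ whose degrees are at most $\Delta$, where $\Delta\ge2$. Parallel edges are allowed, and self-loops are not. Write $V(F)$ for the set of endpoints of $F\subseteq E$, and $\langle O\rangle=\langle\psi|O|\psi\rangle/\langle\psi|\psi\rangle$. Throughout, $O$ is supported on $A\subseteq V$. The identity has empty support. We use two thresholds,

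$$
c_0=\log\bigl(2(\Delta-1)\bigr)+\tfrac12,\qquad c_1=\log(7\Delta).
$$

Let $T_v$ be the tensors of the norm network $\langle\psi|\psi\rangle$, and let $\star$ denote contraction. Fix self-consistent messages $\mu_{u\to v}$: contracting $T_u$ with its incoming messages on all edges except $uv$ gives a multiple of $\mu_{u\to v}$. Let $b_v$ be the contraction of $T_v$ with all its incoming messages. As in Ref. [4], the fixed point is nondegenerate, so that we can normalize $\mu_{u\to v}\star\mu_{v\to u}=1$ and have $Z_{\rm BP}=\prod_vb_v\ne0$.

### B. Loop expansion

Split the identity on each bond as $\mathbb 1=\mu_{u\to v}\otimes\mu_{v\to u}+\mathcal P^\perp_{uv}$. For $F\subseteq E$, contract the network $\langle\psi|O|\psi\rangle$ with $\mathcal P^\perp$ on $F$ and the rank-one term on all other edges. Divide by $Z_{\rm BP}$ and call the result $w^O(F)$. Put $w=w^{\mathbb 1}$. Then $w(\emptyset)=1$, and $w^O(\emptyset)=\langle O\rangle_{\rm BP}$ is the BP estimate. These weights have two properties.

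**(P1) Factorization.** If $O_A,O_B$ are supported on $A,B$, and $A\cup V(F)$ is disjoint from $B\cup V(F')$, then

$$
w^{O_AO_B}(F\cup F')=w^{O_A}(F)\,w^{O_B}(F').
$$

Indeed, the rank-one bonds cut the network into these two pieces and isolated vertices, whose factors $b_v$ cancel against $Z_{\rm BP}$.

**(P2) No leaves.** If a vertex $u\notin A$ meets exactly one edge of $F$, then $w^O(F)=0$. Indeed, by self-consistency $T_u$ sends a multiple of its message along that edge, and $\mathcal P^\perp$ annihilates it.

**Definition II.1** [$c$-decay]. *The norm network has $c$-decay if $|w(F)|\le e^{-c|F|}$ for all $F$. An observable $O$ has $c$-decay with constant $K$ if $|w^O(F)|\le Ke^{-c|F|}$ for all $F$.*

This includes the hypothesis of Ref. [4]. The expansions there are built on the factorized forms

$$
w(F)=\prod_l Z_l,\qquad w^O(F)=\langle O\rangle_{\rm BP}\prod_l Z^A_l, \tag{1}
$$

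where $l$ runs over the connected components of $F$, called loops or strings. The second form holds when $O$ is a product over sites and $\langle O\rangle_{\rm BP}\ne0$. The hypothesis is $|Z_l|,|Z_l^A|\le e^{-c|l|}$, with unit prefactor as in Theorem S1.1 and Lemma S1.1 of Ref. [4].

It gives Definition II.1 with $K=|\langle O\rangle_{\rm BP}|$. This constant depends only on $O$ and on the tensors and messages at $A$. It is at most $\|O\|_{\rm op}$ when the messages are positive semidefinite. Definition II.1 also admits non-product observables and observables whose BP estimate vanishes.

### C. Cluster expansion

Mark each excited edge with a variable $z$, and define

$$
\Xi^O(z)=\sum_{F\subseteq E}w^O(F)z^{|F|},\qquad \Xi=\Xi^{\mathbb 1},\qquad f_O=\frac{\Xi^O}{\Xi}. \tag{2}
$$

Since $\Xi(0)=1$, the ratio $f_O$ is a formal power series, with constant term $\langle O\rangle_{\rm BP}$. At $z=1$ every bond is restored, so $\Xi^O(1)/\Xi(1)=\langle O\rangle$.

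The clusters of order $k$ sum to the coefficient of $z^k$ in $\log\Xi$ (Proposition S1.1). We need this identity only to recognize the estimates of Ref. [4] as Taylor polynomials.

### D. Cavity recursion

Call a set $S\subseteq V$ a *cavity*, and let $E_S$ be the set of edges with at least one end in $S$. For $H\subseteq E_S$, define

$$
\Xi^O_S(H)=\sum_{F:\,F\cap E_S=H}w^O(F)z^{|F|},\qquad \Xi_S=\Xi^{\mathbb 1}_S(\emptyset),\qquad R^O_S(H)=\frac{\Xi^O_S(H)}{\Xi_S}. \tag{3}
$$

Thus $R^O_S(H)$ is the total weight of the completions of $H$, relative to an unexcited cavity. An edge of $H$ is *loose* if it has an end outside $S$.

**Lemma II.1** [Cavity bound (Informal)]. *Assume $c$-decay with $c>c_0$, and let $S\supseteq A$. Then $R^O_S(H)$ obeys the bound assumed for the single term $w^O(H)z^{|H|}$, up to a constant factor for each loose edge.*

To prove this, we absorb the outer end of a loose edge into the cavity. The edges that cease to be loose pay for the sum over the new ones.

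## III. Local observables

Reference [4] defines two estimates of order $m$. The ratio estimate $\langle O\rangle^{\rm rat}_m$ truncates the logarithm of $f_O$, and the derivative estimate $\langle O\rangle^{\rm der}_m$ truncates $f_O$ itself. Taking $S=A$ in the cavity bound controls both series independently of the system size.

**Theorem III.1** [Estimating local observables (Informal)]. *Let $|A|=O(1)$. Suppose that the norm network has $c$-decay and that $O$ has $c$-decay with constant $K$.*

*(i) Let $O$ be a product over sites, with $K=|\langle O\rangle_{\rm BP}|\neq0$. Put $c_*=c_0$ if $|A|=1$, and $c_*=c_1$ otherwise. If $c>c_*$, the ratio estimate has relative error $O(|A|e^{-(c-c_*)(m+1)})$.*

*(ii) If $c>c_0$, the derivative estimate has additive error $O(Ke^{-(c-c_0)(m+1)})$.*

Part (ii) removes a factor $m$ from the bound of Ref. [4]. Its constant is $49^{|A|}$. If the region is merged into one vertex, as it is in the derivation of this estimate in Ref. [4], both parts hold at $c_0$ with absolute constants. The degree $\Delta$ and the decay hypothesis then refer to the merged graph.

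## IV. Correlation functions

The correlator $\langle O_AO_B\rangle_c=\langle O_AO_B\rangle-\langle O_A\rangle\langle O_B\rangle$ is the value at $z=1$ of

$$
f_{O_AO_B}-f_{O_A}f_{O_B}=\frac{\Xi^{O_AO_B}\,\Xi-\Xi^{O_A}\,\Xi^{O_B}}{\Xi^2}. \tag{4}
$$

The numerator is a sum over pairs of excitations. Pairs that do not connect $A$ to $B$ cancel, so the series has no terms of order below the graph distance $d(A,B)$. The correlator is therefore a truncation error, and the same estimate applies.

**Theorem IV.1** [Decay of correlations (Informal)]. *Let $A,B$ be disjoint regions of bounded size. Suppose that the norm network, $O_A$, $O_B$ and $O_AO_B$ have $c$-decay, with $c>c_0$ and bounded constants. Then*

$$
|\langle O_AO_B\rangle_c|\le O\bigl(e^{-d(A,B)/\xi}\bigr),\qquad \xi=\frac1{c-c_0}.
$$

## V. Discussions

The proof separates the roles of the two properties of BP. Factorization alone gives the threshold $c_1$, even for messages that are not self-consistent. Self-consistency removes the terms with a leaf from the recursion, and this lowers the threshold to $c_0$.

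We have not optimized the constants. For the ratio estimate on unmerged regions of arbitrary size, the best threshold lies between $\log(4(\Delta-1))$ and $\log(7\Delta)$ (Sec. S3.3), and we leave its value open. Like Ref. [4], we assume that a fixed point with decaying loops is given. Sufficient conditions for finding one appear in Ref. [6].

---

# Supplementary Material

## S1. Recap: Power series and cluster expansion

### S1.1 Preliminaries

Fix $c_*\in\{c_0,c_1\}$ and $c>c_*$, and put $\rho=e^{c-c_*}$. For a formal series $f=\sum_ka_kz^k$, define

$$
\|f\|=\sum_k|a_k|\rho^k,\qquad [f]_m=\sum_{k\le m}a_k.
$$

The norm is submultiplicative. Hence, if $g(0)=0$ and $\|g\|<1$, expanding in powers of $g$ gives

$$
\Bigl\|\frac1{1+g}\Bigr\|\le\frac1{1-\|g\|},\qquad \|\log(1+g)\|\le\log\frac1{1-\|g\|}. \tag{S1}
$$

Series of finite norm converge absolutely at $z=1$. Evaluation there respects products and exponentials, and

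$$
|f(1)-[f]_m|\le\|f\|\,\rho^{-(m+1)}. \tag{S2}
$$

In particular, if $\|f_O\|<\infty$, the identity $f_O\Xi=\Xi^O$ gives $f_O(1)=\langle O\rangle$.

### S1.2 Cluster expansion

This subsection only translates the definitions of Ref. [4]. A cluster $\mathbf W$ is a multiset of strings $l$ with multiplicities $\eta_l$. Its order is $|\mathbf W|=\sum\eta_l|l|$, and $Z_{\mathbf W}=\prod Z_l^{\eta_l}$. Its interaction graph joins two members when they share a vertex. The Ursell coefficient is

$$
\phi_{\mathbf W}=\frac1{\prod\eta_l!}\sum_C(-1)^{|E(C)|},
$$

where $C$ runs over the connected spanning subgraphs of the interaction graph. The two estimates are

$$
\langle O\rangle^{\rm rat}_m=\langle O\rangle_{\rm BP}\exp\sum_{|\mathbf W|\le m}\phi_{\mathbf W}(Z^A_{\mathbf W}-Z_{\mathbf W}),
$$

$$
\langle O\rangle^{\rm der}_m=\langle O\rangle_{\rm BP}+\sum_{|\mathbf W|\le m}\phi_{\mathbf W}\,\partial_\lambda Z^A_{\mathbf W,\lambda}\big|_{\lambda=0}.
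$$

Here $Z^A_{\mathbf W,\lambda}$ is $Z^A_{\mathbf W}$ with $e^{\lambda O}$ in place of $O$. Only connected clusters that meet $A$ contribute.

**Proposition S1.1** [Truncations are Taylor polynomials]. *If $O$ is a product over sites and $\langle O\rangle_{\rm BP}\ne0$, then*

$$
\langle O\rangle^{\rm rat}_m=\langle O\rangle_{\rm BP}\,e^{[L_O]_m},\qquad L_O=\log\bigl(f_O/\langle O\rangle_{\rm BP}\bigr).
$$

*For any single-site $O$, we have $\langle O\rangle^{\rm der}_m=[f_O]_m$.*

*Proof.* This is Mayer's formal identity. Let $\chi_{ij}$ indicate that $l_i$ and $l_j$ share a vertex. Listing the components of $F$ in every order gives

$$
\Xi=\sum_{n\ge0}\frac1{n!}\sum_{l_1,\dots,l_n}\prod_iZ_{l_i}z^{|l_i|}\prod_{i<j}(1-\chi_{ij}).
$$

Expand the last product as a sum over graphs on $\{1,\dots,n\}$, and split each graph into components. This gives $\Xi=\exp\sum_{\mathbf W}\phi_{\mathbf W}Z_{\mathbf W}z^{|\mathbf W|}$. By Eq. (1), the same identity holds for $\Xi^O/\langle O\rangle_{\rm BP}$ with $Z^A_{\mathbf W}$, which proves the first claim.

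For the second, apply it to $e^{\lambda O}$ with $\lambda$ small:

$$
\Xi^{e^{\lambda O}}=\langle e^{\lambda O}\rangle_{\rm BP}\exp\sum_{\mathbf W}\phi_{\mathbf W}Z^A_{\mathbf W,\lambda}z^{|\mathbf W|}.
$$

Differentiate coefficientwise at $\lambda=0$. The left side becomes $\Xi^O$ by linearity, and dividing by $\Xi$ gives the claim. ∎

For a larger unmerged region we define $\langle O\rangle^{\rm der}_m=[f_O]_m$. Merged regions are treated in Sec. S3.3.

## S2. Cavity recursion

Put $x=e^{-c_*}$, and choose constants as follows.

| $c_*$ | $\gamma$ | $q=x\gamma$ | $\theta=(1+q)^\Delta-1$ |
|---|---|---|---|
| $c_0$ | $\frac45\sqrt e$ | $\frac{2}{5(\Delta-1)}$ | $\le 24/25$ |
| $c_1$ | $2$ | $\frac{2}{7\Delta}$ | $\le 1/3$ |

In the first row, $(1+q)^\Delta$ equals $49/25$ for $\Delta=2$ and is at most $\frac65e^{2/5}<\frac95$ for $\Delta\ge3$. In the second row it is at most $e^{2/7}<\frac43$.

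**Lemma S2.1** [Cavity bound]. *Suppose that the norm network has $c$-decay and that $O$ has $c$-decay with constant $K$, where $c>c_*$. If $S\supseteq A$ and $H\subseteq E_S$ has $h$ loose edges, then*

$$
\|R^O_S(H)\|\le K\,x^{|H|}\gamma^{h}.
$$

*Proof.* We induct on $|V\setminus S|$, treating $O$ and the identity (with $K=1$) together.

Suppose that $h=0$, which is always the case when $S=V$. Then $A\cup V(H)\subseteq S$, while the other edges of any $F$ in Eq. (3) avoid $S$. By (P1), $R^O_S(H)=w^O(H)z^{|H|}$. Its norm is at most $K(e^{-c}\rho)^{|H|}=Kx^{|H|}$.

Otherwise, pick $u\notin S$ meeting $k\ge1$ edges of $H$. Put $S'=S\cup\{u\}$. Let $D=E_{S'}\setminus E_S$ be the set of edges from $u$ to $V\setminus S'$, so that $|D|\le\Delta-1$. Sort the terms of $\Xi^O_S(H)$ and $\Xi_S$ by $J=F\cap D$, and divide both by $\Xi_{S'}$:

$$
\boxed{\;R^O_S(H)=\frac{\sum_{J\subseteq D}R^O_{S'}(H\cup J)}{1+\sum_{\emptyset\ne J\subseteq D}R^{\mathbb 1}_{S'}(J)}\;} \tag{S3}
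$$

Relative to $S'$, the set $H\cup J$ has $h-k+|J|$ loose edges, and $J$ has $|J|$. By induction,

$$
\|R^O_{S'}(H\cup J)\|\le Kx^{|H|}\gamma^{h-k}q^{|J|},\qquad \|R^{\mathbb 1}_{S'}(J)\|\le q^{|J|}.
$$

Let $\alpha$ and $\beta$ be the sums of $q^{|J|}$ over the nonzero terms of the upper and lower sums in Eq. (S3). By Eq. (S1), it suffices to show that $\beta<1$ and $\alpha/(1-\beta)\le\gamma^k$.

*Case $c_*=c_1$.* The binomial theorem gives $\alpha\le\frac43$ and $\beta\le\frac13$. Hence $\alpha/(1-\beta)\le2\le\gamma^k$.

*Case $c_*=c_0$.* Here $|D|q\le\frac25$ and $e^{2/5}<\frac32$. By (P2) at $u$, the lower terms with $|J|=1$ vanish, so

$$
\beta\le\sum_{j\ge2}\binom{|D|}{j}q^j\le e^{2/5}-1-\tfrac25<\tfrac1{10}.
$$

If $k\ge2$, then $\alpha\le e^{2/5}<\frac32$, and $\alpha/(1-\beta)<\frac53<\frac{16e}{25}=\gamma^2\le\gamma^k$. If $k=1$, then (P2) also removes the upper term $J=\emptyset$. Thus $\alpha<\frac12$, and $\alpha/(1-\beta)<1<\gamma$. ∎

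The proof uses (P2) only when $c_*=c_0$, and only at vertices outside $S$.

**Corollary S2.1** [Local series are bounded]. *Under the same hypotheses,*

$$
\frac{\Xi}{\Xi_A}=\prod_{i=1}^{|A|}(1+g_i),\qquad g_i(0)=0,\quad\|g_i\|\le\theta, \tag{S4}
$$

*and*

$$
\|f_O\|\le K\Bigl(\frac{1+\theta}{1-\theta}\Bigr)^{|A|}\le49^{|A|}K. \tag{S5}
$$

*Proof.* Add the vertices of $A$ one at a time to the empty cavity. Each step $S\to S'$ contributes the factor $\Xi_S/\Xi_{S'}$, which is the denominator of Eq. (S3), now with $|D|\le\Delta$. The lemma for $S'$ bounds the norm of its nonconstant part by $(1+q)^\Delta-1=\theta$. This proves Eq. (S4).

Next, since $h\le|H|$ and $|E_A|\le\Delta|A|$,

$$
\Bigl\|\frac{\Xi^O}{\Xi_A}\Bigr\|\le\sum_{H\subseteq E_A}\|R^O_A(H)\|\le K(1+q)^{|E_A|}\le K(1+\theta)^{|A|}.
$$

Divide $\Xi^O/\Xi_A$ by the product in Eq. (S4) and apply Eq. (S1). ∎

## S3. Local observables

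### S3.1 Ratio of partition functions

**Theorem S3.1** [Relative error]. *Let $O$ be a product over the sites of $A$, with $\langle O\rangle_{\rm BP}\ne0$. Put $c_*=c_0$ if $|A|=1$, and $c_*=c_1$ otherwise. Suppose that $|Z_l|,|Z^A_l|\le e^{-c|l|}$ for all strings, with $c>c_*$. Then $\langle O\rangle\ne0$, and for every $m\ge0$,*

$$
\left|\frac{\langle O\rangle^{\rm rat}_m-\langle O\rangle}{\langle O\rangle}\right|\le\exp\Bigl(7|A|\,e^{-(c-c_*)(m+1)}\Bigr)-1.
$$

*Proof.* By Eq. (1), the weights $\tilde w=w^O/\langle O\rangle_{\rm BP}$ factorize over components and satisfy $|\tilde w(F)|\le e^{-c|F|}$. They obey (P2) outside $A$. The proof of Eq. (S4) therefore applies with $\tilde w$ in place of $w$: for $c_*=c_1$ it does not use (P2), and for $|A|=1$ it uses (P2) only outside $A$.

The weights $\tilde w$ and $w$ agree on edge sets that avoid $A$, so they have the same $\Xi_A$. Dividing the two instances of Eq. (S4) gives

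$$
\frac{f_O}{\langle O\rangle_{\rm BP}}=\prod_{i=1}^{|A|}\frac{1+\tilde g_i}{1+g_i},\qquad\text{so}\qquad\|L_O\|\le2|A|\log\frac1{1-\theta}\le7|A|.
$$

Thus $\langle O\rangle=\langle O\rangle_{\rm BP}e^{L_O(1)}\neq0$. By Proposition S1.1, the relative error is $|e^{[L_O]_m-L_O(1)}-1|$. Apply Eq. (S2) and $|e^y-1|\le e^{|y|}-1$. ∎

### S3.2 Derivative of free energy

**Theorem S3.2** [Additive error]. *Suppose that the norm network has $c$-decay and that $O$ has $c$-decay with constant $K$, where $c>c_0$. Then for every $m\ge0$,*

$$
|\langle O\rangle-\langle O\rangle^{\rm der}_m|\le49^{|A|}K\,e^{-(c-c_0)(m+1)}.
$$

*Proof.* The left side is $|f_O(1)-[f_O]_m|$. Apply Eqs. (S2) and (S5). ∎

### S3.3 A note on multi-site regions

*Merged regions.* One may contract the edges inside $A$ exactly and treat $A$ as one vertex. Any observable on $A$ is then a single-site observable. If decay is assumed on the merged graph, both theorems apply with $|A|=1$ and with $\Delta$ the maximum degree of that graph. The messages need not be self-consistent at the merged vertex, because (P2) was not used there.

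If decay is instead assumed on $G$, Theorem S3.2 holds as written for the merged estimate too. To see this, mark the edges inside $A$ by a second variable $z'$, and give $z^jz'^k$ the weight $\rho^{j+k}$ in the norm. Section S2 is unchanged. Setting $z'=1$ produces the merged series and does not increase the norm.

*Unmerged regions.* Theorem S3.1 of Ref. [4], read with the explicit $c_0$ and without merging, fails in the following example. Take a path with sites $1,\dots,7$, so that $\Delta=2$, and let $A=V$. Put a Bell pair $(|00\rangle+|11\rangle)/\sqrt2$ on each edge, with each site holding its own qubits. Messages proportional to the identity matrix are self-consistent, and $w(F)=0$ for $F\ne\emptyset$. Let

$$
O=\bigotimes_{v}\Bigl(\mathbb 1+(-1)^v\sqrt t\,\sum_{e\ni v}\sigma^z_{v,e}\Bigr).
$$

An excited edge requires $\sigma^z$ at both ends, an unexcited edge requires the identity at both ends, and each site supplies at most one $\sigma^z$. So $w^O(F)=(-t)^{|F|}$ if $F$ is a matching, and $w^O(F)=0$ otherwise. Hence

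$$
\langle O\rangle_{\rm BP}=1,\qquad\langle O\rangle=1-6t+10t^2-4t^3.
$$

At $t=0.3$, all strings decay with $e^{-c}=0.3<1/(2\sqrt e)=e^{-c_0}$. However, $\langle O\rangle=-0.008$, while every $\langle O\rangle^{\rm rat}_m$ is the exponential of a real number. The relative error exceeds $1$ for all $m$. Rescaling $O$ to unit norm does not change it.

The construction works on any tree, with signs given by a two-coloring. The matching polynomial of a tree is its characteristic polynomial [20], so $\langle O\rangle=0$ at $t=\lambda_{\max}^{-2}$, where $\lambda_{\max}$ is the largest adjacency eigenvalue. For large balls in the $\Delta$-regular tree, $\lambda_{\max}\to2\sqrt{\Delta-1}$. A threshold valid for all unmerged regions is therefore at least $\log(4(\Delta-1))>c_0$.

### S3.4 A note on absolute convergence

The theorems do not need absolute convergence cluster by cluster, but the same proof gives it. Assign a variable $z_l$ to each string, and replace $z^{|F|}$ by the product of the $z_l$ over the components of $F$. Give the monomial of a cluster $\mathbf W$ the weight $\rho^{|\mathbf W|}$ in the norm. Section S2 is again unchanged. The monomials of $\log(\Xi/\Xi_A)$ are the clusters that meet $A$, so Eq. (S4) yields

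$$
\sum_{\mathbf W\text{ meets }A}|\phi_{\mathbf W}Z_{\mathbf W}|\,e^{(c-c_0)|\mathbf W|}\le|A|\log25.
$$

This recovers the tail bound for the norm network, Lemma S1.1 of Ref. [4].

## S4. Correlation functions

**Theorem S4.1** [Decay of correlations]. *Let $O_A,O_B$ be supported on disjoint regions $A,B$, and let $c>c_0$. Suppose that the norm network has $c$-decay, and that $O_A$, $O_B$, $O_AO_B$ have $c$-decay with constants $K_A$, $K_B$, $K_{AB}$. Then*

$$
|\langle O_AO_B\rangle_c|\le49^{|A|+|B|}\,(K_{AB}+K_AK_B)\,e^{-(c-c_0)\,d(A,B)}.
$$

*Proof.* By Eq. (S5), the series in Eq. (4) has norm at most $49^{|A|+|B|}(K_{AB}+K_AK_B)$. By Eq. (S2), it suffices to show that its numerator has no terms of degree below $d(A,B)$.

Take $F,F'\subseteq E$ with $|F|+|F'|<d(A,B)$. Let $U\supseteq B$ be the set of vertices reachable from $B$ along $F\cup F'$. Then $U$ misses $A$, and no edge of $F\cup F'$ joins $U$ to its complement. Write $F=F_1\cup F_2$ and $F'=F'_1\cup F'_2$, where index $2$ marks the edges inside $U$ and index $1$ the others. By (P1),

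$$
\begin{aligned}
w^{O_AO_B}(F)\,w(F')&=w^{O_A}(F_1)\,w^{O_B}(F_2)\,w(F_1')\,w(F_2')\\
&=w^{O_A}(F_1\cup F_2')\,w^{O_B}(F_1'\cup F_2).
\end{aligned}
$$

The swap $(F,F')\mapsto(F_1\cup F_2',\,F_1'\cup F_2)$ preserves $F\cup F'$, and hence $U$, so it is an involution. It also preserves $|F|+|F'|$. It therefore matches the terms of $\Xi^{O_AO_B}\Xi$ with those of $\Xi^{O_A}\Xi^{O_B}$ in every degree below $d(A,B)$. ∎
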